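# A Broadcast Lower Bound and Limit Cycles for Peer-to-peer Online Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the peer-to-peer matrix factorization algorithm of Bán, Kocsis and Pálovics, a user who rates an item takes a gradient step and pushes the new vector of that item to some of her peers. We show that the parameters of this unregularized algorithm generically cannot converge unless every update overwrites the copies of all $N-1$ other users. For any other fixed, connected push protocol, and for almost all positive rating frequencies and mean ratings, they converge with probability zero. This holds from every initial state, for all square-summable but not summable learning rates, whenever the numbers of users and items exceed the latent dimension by at least two. The failure can also reach the predictions. With one latent factor and randomly chosen targets, we construct an open set of instances on which the predictions oscillate forever, and instances on which they follow any prescribed replicator dynamics. These examples hold with high probability, for suitable initial states and small learning rates. Finally, we show that damping the sender's own update removes the obstruction with one message per rating.

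**Categories and Subject Descriptors**

H.3.3 [**Information Storage and Retrieval**]: Information filtering; G.1.6 [**Numerical Analysis**]: Optimization

**Keywords**

Collaborative filtering, Peer-to-peer networks, Stochastic approximation, Lower bounds, Limit cycles

## 1. INTRODUCTION

A factor model for recommendation has a natural division into a private and a common part. The vector of a user can stay on her device, and only the item vectors have to be shared. Bán, Kocsis and Pálovics [2] built an online peer-to-peer algorithm on this division. Since a rating changes only one item vector, the active user sends only that vector, to a few random peers.

The convergence theorem of [2] covers private parameters and partial messages, provided that the expected communication matrix is column-stochastic. When the rated item is sent to random peers, this means that all users are equally likely to rate any given item. One would like to remove this condition. The theory of distributed stochastic gradient descent suggests that the price is only a bias, with the algorithm approaching the critical points of a reweighted loss [11].

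In this paper we show that there is typically no limit at all. The private vectors respond to the ratings at their true frequencies, while the item vectors respond at frequencies distorted by the protocol. A factor model has continuous symmetries, and its stationarity equations are solvable because the same symmetries make some of the equations redundant. Two different weightings preserve the symmetries but destroy the redundancy.

We prove the following for rating prediction with $N$ users, $M$ items and latent dimension $d$. Throughout, the data is stationary, every user-item pair has positive probability, and the learning rates are square-summable but not summable.

- Let $\min(N,M)\ge d+2$. For every fixed, connected push protocol other than the full broadcast, and almost every instance, the parameters converge with probability zero (Theorem 2). Occasionally omitting a single message is enough. With random targets, the exceptional rating frequencies are exactly those under which the user and the item are independent.
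- Let $d=1$, let $N=M$ be a multiple of 8, and let the targets be random, short of a full broadcast. On an open set of instances, a predicted rating keeps moving between about 0 and about 1 (Theorem 4). If $N$ is a multiple of $8m$, the predictions can follow the replicator dynamics of any game with $m$ strategies (Theorem 3). Both statements hold with high probability, for suitable initial states and small learning rates.

Section 2 reviews earlier work. Section 3 defines the protocols and derives their mean field. The lower bound is proved in Section 4, and the examples are constructed in Section 5. Section 6 gives a modification that avoids the lower bound, and Section 7 concludes.

## 2. RELATED RESEARCH

The analysis in [2] builds on [4, 5], where the communication matrices are column-stochastic in expectation. The work closest to ours is that of Morral, Bianchi and Fort [11], who remove this condition. When the whole model is exchanged independently of the data, they prove under stability assumptions that the iterates approach the critical points of $\sum_u\pi_uf^u$. Here $f^u$ is the loss of user $u$, and $\pi$ is the left Perron vector of the expected matrix. They also derive the mean field for data-dependent communication, and prove convergence when it has a Lyapunov function. A limiting differential equation for broadcast gossip is given in [14]. Our Lemma 1 is a variant of these results, with one Perron vector per item. Our contribution concerns the resulting vector field, which generically has no zero and can have an attracting cycle.

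Gradient methods in which different parameters minimize different losses are known to cycle [10]. Andrade, Frongillo and Piliouras [1] showed that replicator dynamics can approximate arbitrary smooth flows on a simplex over finite horizons, and they embedded the Lorenz system. In those settings the losses of the players can be chosen freely. Here every step is a gradient step on the same squared error, and all the asymmetry has to come from the protocol.

The identities that symmetries impose on gradients are discussed in [9]. The idea that non-reciprocal coupling turns a neutral direction into a persistent rotation comes from physics [7], and it guides our construction in Section 5. Rotation in physical learning systems is studied in [13]. We are not aware of an earlier result showing that a factor model trained with two weightings generically has no rest point.

Known corrections for unbalanced communication include push-sum [12], dividing the learning rate by the Perron weight [11], and postponing the broadcast of a server [15]. Our lower bound concerns the update rule of [2], and does not apply to all distributed algorithms.

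## 3. PUSH PROTOCOLS

In this section we describe the algorithm, allowing a more general choice of targets than uniform sampling, and identify the differential equation that it follows.

An *instance* consists of a probability distribution $p=(p_{ui})$ on user-item pairs and a matrix $R=(r_{ui})\in\mathbb R^{N\times M}$ of mean ratings. User $u$ holds a private vector and bias $\varphi_u=(U_u,b_u)\in\mathbb R^{d+1}$. She also holds a copy $\theta_i^u=(V_i^u,c_i^u)$ of the vector and bias of each item $i$. Her prediction for item $i$ is
$$\hat r_{ui}=b_u+c_i^u+U_u^TV_i^u .$$

**Algorithm 1** Rating prediction with a push protocol

1. **for** $n=1,2,\dots$ **do**
2. &emsp; draw $(u,i)$ from $p$, and a rating $r$ with mean $r_{ui}$
3. &emsp; $g\leftarrow(r-\hat r_{ui})(U_u,1)$ and $g'\leftarrow(r-\hat r_{ui})(V_i^u,1)$
4. &emsp; $\varphi_u\leftarrow\varphi_u+\gamma_ng'$ and $\tilde\theta\leftarrow\theta_i^u+\gamma_ng$
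5. &emsp; draw mixing coefficients $\xi\in[0,1]^N$ with $\xi_u=1$
6. &emsp; **for** all users $v$ **do** $\theta_i^v\leftarrow(1-\xi_v)\theta_i^v+\xi_v\tilde\theta$

A *push protocol* specifies the law of $\xi$ for each pair $(u,i)$. One message is needed for each $v\ne u$ with $\xi_v>0$. We write $a^i_{vu}=\mathbb E[\xi_v\mid u,i]$, so that $a^i_{uu}=1$. The following assumptions are in force throughout.

ASSUMPTION 1. *The draws $(u,i,r,\xi)$ of different steps are i.i.d. All $p_{ui}$ are positive, $r$ is bounded, and $r$ and $\xi$ are independent given $(u,i)$.*

ASSUMPTION 2. *The protocol is connected: each matrix $a^i$ is irreducible.*

ASSUMPTION 3. *The learning rates are deterministic and positive, with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.*

The *full broadcast* has $\xi=\mathbf 1$ at every step. Started from equal copies, it reproduces the centralized algorithm. The *uniform protocol* of [2] selects $k\ge1$ other users uniformly at random and gives them $\xi_v=1-\beta$, where $0\le\beta<1$. All its off-diagonal coefficients $a^i_{vu}$ equal
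$$a=\frac{(1-\beta)k}{N-1},$$
and it is the full broadcast exactly when $a=1$.

Let $\Theta_i$ be the matrix whose rows are the copies of item $i$. If the pair drawn at step $n$ is $(u_n,i_n)$, then
$$\Theta_{i,n}=W_{i,n}\Theta_{i,n-1}+\gamma_n\mathbb I_{(i_n=i)}\,\xi g^T. \tag{1}$$
Here $W_{i,n}=I-\operatorname{diag}(\xi)+\xi e_{u_n}^T$ if $i_n=i$, and $W_{i,n}=I$ otherwise. The row-stochastic matrix $\mathbb EW_{i,n}$ has off-diagonal entries $a^i_{vu}p_{ui}$. It is irreducible, so it has a unique stationary distribution $\pi^i$, which is positive.

We define the *influence matrix* $\Omega=(\omega_{ui})$ by the first equation below. The second is the stationarity equation of $\pi^i$:
$$\omega_{ui}=\sum_v\pi^i_va^i_{vu},\qquad \pi^i_u\sum_va^i_{uv}p_{vi}=p_{ui}\,\omega_{ui}. \tag{2}$$
For the uniform protocol, substitution gives
$$\pi^i_u=\frac{p_{ui}}{\sum_vp_{vi}},\qquad \omega_{ui}=a+(1-a)\pi^i_u. \tag{3}$$

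The *averaged state* $z$ consists of the $\varphi_u$ and of $\theta_i=(V_i,c_i)=\sum_v\pi^i_v\theta^v_i$. With $X_{ui}=b_u+c_i+U_u^TV_i$, the *mean field* $\dot z=F(z)$ is
$$\begin{aligned}
\dot\varphi_u&=\sum_ip_{ui}(r_{ui}-X_{ui})(V_i,1),\\
\dot\theta_i&=\sum_up_{ui}\,\omega_{ui}(r_{ui}-X_{ui})(U_u,1).
\end{aligned}\tag{4}$$

Let $\Delta_n$ be the largest distance between two copies of the same item after step $n$, and put
$$S_n=z_n-z_0-\sum_{j\le n}\gamma_jF(z_{j-1}).$$
The letter $K$ denotes constants whose value may change.

LEMMA 1. *Let $\tau$ be the first $n\ge0$ at which some $|U_u|$, $|V_i^v|$ or $|b_u+c_i^v|$ exceeds $L$, and let $\sigma_0^2=\Delta_0^2+\sum_n\gamma_n^2$. Then $S_{n\wedge\tau}$ converges almost surely, and*
$$\mathbb E\sum_{n\le\tau}\Delta_n^2\le K\sigma_0^2,\qquad \mathbb E\sup_n|S_{n\wedge\tau}|\le K(\sigma_0+\sigma_0^2).$$
*The constant depends only on $L$, the data distribution and the protocol.*

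PROOF. Fix an item. By Assumption 2, the users can be ordered so that each one except the first can receive the item from an earlier one. For some $\alpha>0$, each of these $N-1$ transmissions occurs with positive probability with coefficient at least $\alpha$.

Suppose that they occur consecutively. By induction, after $j$ of them the first $j+1$ rows of the product of the matrices $W$ have first entry at least $\alpha^j$. The whole product therefore shrinks the diameter of the copies by the factor $1-\alpha^{N-1}$. No row-stochastic matrix increases this diameter.

With positive probability, such a contraction happens for every item within a block of $\ell=M(N-1)$ steps, independently of the past. The gradients used in steps $n\le\tau$ are bounded. Let $D_n$ be the $L^2$ norm of $\Delta_n\mathbb I_{(n\le\tau)}$. Then (1) gives, for some $\rho<1$,
$$D_{n+\ell}\le\rho D_n+K(\gamma_{n+1}+\dots+\gamma_{n+\ell}).$$
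Also $D_n\le K\sigma_0$ for $n<\ell$. Minkowski's inequality yields $\sum_nD_n^2\le K\sigma_0^2$.

By (1), the increment of the average $\theta_i$ is
$$(\pi^i)^T(W_{i,n}-I)\Theta_{i,n-1}+\gamma_n\mathbb I_{(i_n=i)}\big((\pi^i)^T\xi\big)g^T .$$
The first term has conditional mean zero and norm at most $\Delta_{n-1}$. For $n\le\tau$, the second term has norm at most $K\gamma_n$. By (2), its conditional mean is $\gamma_n$ times the second line of (4), up to an error of at most $K\gamma_n\Delta_{n-1}$. The increment of $\varphi_u$ is related in the same way to the first line.

For $n\le\tau$, the increment $S_n-S_{n-1}$ is thus a martingale difference bounded by $K(\gamma_n+\Delta_{n-1})$, plus a remainder bounded by $K\gamma_n\Delta_{n-1}$. The stopped martingale has second moment at most $K\sigma_0^2$. By the Cauchy-Schwarz inequality, the remainders have expected absolute sum at most $K\sigma_0^2$. Martingale convergence and Doob's inequality complete the proof. □

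## 4. CONVERGENCE

In this section we prove the lower bound. We first determine when (4) has a rest point, and then which protocols meet this condition.

We use the standard rules for the dimension of semialgebraic sets [6]. A semialgebraic map does not increase dimension. The dimension of its domain is at most that of its image plus the largest dimension of a fibre. The entrywise product is denoted by $\circ$.

THEOREM 1. *Let $\min(N,M)\ge d+2$, and let $p$ and $\Omega$ be positive matrices.*

- *If $\Omega$ has rank one, then $F$ has a zero for every $R$.*
- *Otherwise, the matrices $R$ for which $F$ has a zero form a semialgebraic set of dimension less than $NM$, and hence of Lebesgue measure zero.*

Counting equations is not enough to prove this, since the equations may become dependent at special values of $U$ and $V$. We count residual matrices according to their rank instead.

LEMMA 2. *Let $\Omega$ be positive and of rank at least two, and let $1\le\ell\le M-1$. The set of $N\times M$ matrices $G$ with*
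$$\operatorname{rank}G=\ell,\qquad G\mathbf 1=0,\qquad(\Omega\circ G)^T\mathbf 1=0$$
*has dimension less than $\ell(N+M-2-\ell)$.*

PROOF. The row space $T$ of $G$ belongs to the Grassmannian of $\ell$-dimensional subspaces of $\mathbf 1^\perp\subset\mathbb R^M$, which has dimension $\ell(M-1-\ell)$. Fix $T$, and let $Z$ be an $M\times\ell$ matrix whose columns are a basis of $T$. Then $G=PZ^T$ with $P\in\mathbb R^{N\times\ell}$.

Write $Z_i$ for the rows of $Z$ and $\omega_i$ for the columns of $\Omega$. The last condition of the lemma reads $\omega_i^TPZ_i=0$ for all $i$. It confines $P$ to a linear space of dimension $N\ell-\nu(T)$, where
$$\nu(T)=\dim\operatorname{span}\{\omega_i\otimes Z_i: 1\le i\le M\}.$$
Some $\ell$ of the $Z_i$ are independent and no $\omega_i$ vanishes, so $\nu(T)\ge\ell$.

Number the items so that $\omega_1$ and $\omega_2$ are not parallel. Consider the subspace $T$ with basis $e_1-e_2,\dots,e_1-e_{\ell+1}$. It has $Z_1=\mathbf 1$ and $Z_{j+1}=-e_j$ for $j\le\ell$. A relation $\sum_{i\le\ell+1}\alpha_i\,\omega_i\otimes Z_i=0$ means that $\alpha_1\omega_1=\alpha_{j+1}\omega_{j+1}$ for all $j\le\ell$. The case $j=1$ forces $\alpha_1=0$, and then every $\alpha_i$ is zero. Hence $\nu(T)\ge\ell+1$ for this $T$.

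The condition $\nu(T)=\ell$ therefore defines a proper algebraic subset of the Grassmannian. This subset has smaller dimension, because the Grassmannian is irreducible. Both over this subset and over its complement, the matrices $G$ form a set of dimension at most $\ell(M-1-\ell)+(N-1)\ell-1$. □

PROOF OF THEOREM 1. Let $\Pi$ denote the orthogonal projection onto $\mathbf 1^\perp$, in either dimension. The possible prediction matrices $X$ are those with $\operatorname{rank}(\Pi X\Pi)\le d$, so they form a closed set.

If $\omega_{ui}=x_uy_i$ with positive $x$ and $y$, the loss $\sum_{u,i}p_{ui}x_u(r_{ui}-X_{ui})^2$ attains its minimum on this set. Each block of $F$ is a negative multiple of the corresponding gradient of this loss. Thus $F$ vanishes at a minimizer.

Now let $\Omega$ have rank at least two, and suppose that $F(z)=0$. Put $G=p\circ(R-X)$ and $H=\Omega\circ G$. Let $U$ and $V$ be the matrices with rows $U_u$ and $V_i$. Then (4) says
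$$G\mathbf 1=0,\quad GV=0,\quad H^T\mathbf 1=0,\quad H^TU=0.$$
The matrix $Y=\Pi X\Pi=(\Pi U)(\Pi V)^T$ consequently has its rows in $\ker G\cap\mathbf 1^\perp$ and its columns in $\ker H^T\cap\mathbf 1^\perp$.

Call a pair $(G,Y)$ *admissible* if $G\mathbf 1=0$, $H^T\mathbf 1=0$, and $Y$ has rank at most $d$ with rows and columns in these two spaces. With entrywise division,
$$R=G/p+Y+(X-Y).$$
The last term lies in the space of matrices $b\mathbf 1^T+\mathbf 1c^T$, which has dimension $N+M-1$. Set $N'=N-1$ and $M'=M-1$. Since $NM=N'M'+(N+M-1)$, it suffices to show that the admissible pairs have dimension less than $N'M'$.

Fix the ranks $\ell_1$, $\ell_2$ and $j$ of $G$, $H$ and $Y$, and let $\ell=\min(\ell_1,\ell_2)$. The two spaces have dimensions $M'-\ell_1$ and $N'-\ell_2$. Hence $\ell+j\le\min(N',M')$, and for a given $G$ the matrices $Y$ have dimension at most
$$j(N'+M'-2\ell-j).$$

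If $\ell=0$, then $G=0$. The pairs have dimension at most $N'M'-(N'-j)(M'-j)$. This is less than $N'M'$, because $j\le d<\min(N',M')$.

If $\ell\ge1$, the matrices $G$ have dimension less than $\ell(N'+M'-\ell)$. When $\ell=\ell_1$, this is Lemma 2. When $\ell=\ell_2$, apply the lemma to $H^T$ and the entrywise inverse of $\Omega^T$, which also has rank at least two. The pairs then have dimension strictly less than
$$\ell(N'+M'-\ell)+j(N'+M'-2\ell-j)=N'M'-(N'-\ell-j)(M'-\ell-j),$$
which is at most $N'M'$. There are finitely many choices of ranks, so the theorem follows. □

Column $i$ of $\Omega$ depends only on column $i$ of $p$. For $\Omega$ to have rank one whatever $p$ is, the direction of this column must not depend on $p$ at all. The next lemma shows that only the full broadcast achieves this.

LEMMA 3. *Fix an item and omit its index. For $x\in(0,\infty)^N$, let $\omega(x)$ be given by (2) with $x_u$ in place of $p_{ui}$. If the direction of $\omega(x)$ does not depend on $x$, then $a_{vu}=1$ for all $u,v$.*

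PROOF. Write $\omega(x)=\lambda(x)y$ for a fixed positive vector $y$. The second equation of (2) gives $\pi_v=\lambda x_vy_v/(ax)_v$. The first then gives
$$y_u=\sum_v\frac{a_{vu}x_vy_v}{(ax)_v}\qquad\text{for all }u\text{ and }x. \tag{5}$$
Move the term $v=u$ to the left, multiply by $x_u$, and let $x_u\to\infty$. We obtain
$$y_u\sum_{v\ne u}a_{uv}x_v=\sum_{v\ne u,\ a_{vu}>0}y_vx_v .$$
Thus $y_ua_{uv}=y_v\mathbb I_{(a_{vu}>0)}$ for all $v\ne u$. So $a_{uv}$ and $a_{vu}$ are either both zero or have product one. In the latter case both equal one, since neither exceeds one.

It follows that $a$ is the adjacency matrix of a connected undirected graph with loops. If the graph is not complete, there are users $u$ and $v'$ at distance two. The variable $x_{v'}$ then occurs on the right of (5) only in denominators, and it does occur in a nonzero term. The right side is strictly decreasing in $x_{v'}$, a contradiction. □

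THEOREM 2. *Let $\min(N,M)\ge d+2$, and fix a push protocol other than the full broadcast. For almost every $p$, the following holds for almost every $R$. From every initial state, and for all learning rates satisfying Assumption 3, the parameters of Algorithm 1 converge with probability zero.*

*For the uniform protocol with $a<1$, the conclusion holds for every $p$ that is not a product distribution. For a product distribution, $F$ has a zero for every $R$.*

PROOF. The entries of $\Omega$ are rational functions of $p$, homogeneous of degree zero in each column. By Lemma 3, there are an item $i$ and users $u,v$ for which $\omega_{ui}/\omega_{vi}$ is a non-constant function of column $i$. For another item $j$, the ratio $\omega_{uj}/\omega_{vj}$ does not depend on that column. The two ratios therefore differ for almost every $p$, and then $\Omega$ has rank at least two.

For the uniform protocol, (3) shows that all columns of $\Omega$ have the same sum. So $\Omega$ has rank one exactly when its columns are equal. For $a<1$ this means that all $\pi^i$ are equal, that is, $p$ is a product distribution.

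When $\Omega$ has rank at least two, Theorem 1 shows that $F$ has no zero for almost every $R$. Fix such an $R$. On the event that the parameters converge, we have $\tau=\infty$ for some integer $L$, and $z_n$ has a limit $z_\infty$. By Lemma 1, the series $\sum_n\gamma_nF(z_{n-1})$ converges almost surely on this event. Since $\sum_n\gamma_n=\infty$, this forces $F(z_\infty)=0$. Hence the event has probability zero. □

A push protocol whose parameters can converge on a set of instances of positive measure must therefore send $N-1$ messages per rating. With the full broadcast we have $\Omega=\mathbf 1\mathbf 1^T$, and the obstruction disappears. Scaling the learning rate by a constant for each user and a constant for each item does not help, because this preserves the rank of $\Omega$.

## 5. OSCILLATING PREDICTIONS

Theorem 2 leaves open the possibility that the parameters only drift along symmetries of the model, without changing the predictions. In this section we show that the predictions can keep moving as well, while the latent vectors stay bounded.

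Let $C$ be a real $m\times m$ payoff matrix. Adding a constant to a column does not change its replicator dynamics
$$\dot x_\alpha=x_\alpha\big((Cx)_\alpha-x^TCx\big),$$
so we assume that the columns of $C$ sum to zero. For constants $\zeta,\varepsilon>0$, consider the Lotka-Volterra system
$$\dot q_\alpha=\zeta\,q_\alpha\big(1-\mathbf 1^Tq+\varepsilon(Cq)_\alpha\big). \tag{6}$$
Differentiation shows that $q/\mathbf 1^Tq$ follows the replicator dynamics of $C$ at speed $\zeta\varepsilon\mathbf 1^Tq$ (see [8] for such correspondences). We write $t_n=\gamma_1+\dots+\gamma_n$.

THEOREM 3. *Let $d=1$, let $N=M$ be a multiple of $8m$, and fix a uniform protocol with $a<1$. For every such $C$ there are an instance, constants $\zeta,\varepsilon>0$, and $m$ sums of two predictions each, with the following property. Denote the vector of these sums after step $n$ by $\hat q_n$.*

*For every probability vector $q^0$ there is a state $z^0$ with equal copies, at which the sums equal $q^0$. For all $T,\delta>0$ there is $\sigma>0$ such that, if the initial parameters are within $\sigma$ of $z^0$ and $\sum_n\gamma_n^2\le\sigma^2$, then with probability at least $1-\delta$:*

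- *the latent vectors and the predictions stay bounded, and $\Delta_n\to0$;*
- *the matrix of predictions does not converge;*
- *for every $n$ there is a non-negative solution $q$ of (6) with $\frac12\le\mathbf 1^Tq\le\frac32$, such that the errors*
$$\max\{|\hat q_{n'}-q(t_{n'})|:\ t_n\le t_{n'}\le t_n+T\}$$
*are at most $\delta$ for all $n$ and tend to zero as $n\to\infty$.*

For $m=1$, the oscillation survives perturbations of the instance.

THEOREM 4. *Let $d=1$, let $N=M$ be a multiple of 8, and fix a uniform protocol with $a<1$. There are a non-empty open set of instances, a state $z^0$ and a pair $(u,i)$ with the following property.*

*For each of these instances and each $\delta>0$ there is $\sigma>0$ such that, if the initial parameters are within $\sigma$ of $z^0$ and $\sum_n\gamma_n^2\le\sigma^2$, then with probability at least $1-\delta$*
$$\liminf_n\hat r_{ui}\le0.1,\qquad\limsup_n\hat r_{ui}\ge0.9,$$
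*and the highest ranked item of user $u$ changes infinitely often.*

The ratings in both theorems may be noise-free. If they are noisy, $\sigma$ also depends on the bound on the noise.

### 5.1 Construction

Users and items are both labelled by triples $(j,s,g)$ with $1\le j\le2m$, $s=\pm1$ and $1\le g\le N/(4m)$. The label $g$ takes an even number of values. For a user $u=(j,s,g)$ and an item $i=(l,s',g')$, put $\chi=(-1)^{g+g'}$. Both the frequency and the rating will depend on $\chi$. This correlation makes the two lines of (4) see different average ratings.

Let $Q$ be the $2m\times2m$ block diagonal matrix with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. We will choose small positive constants $h<1$, $\eta$ and $\varepsilon$, in this order. Set
$$A_{jl}=1-\varepsilon C_{\lceil j/2\rceil\lceil l/2\rceil},\qquad B=I+\eta Q,$$
$$\lambda=\frac{1-a}{aN},\qquad\kappa=a(1+\lambda+\lambda h^2).$$
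Define $h_{jl}>0$ by
$$a(A_{jl}+\lambda A_{jl}^2+\lambda h_{jl}^2)=\kappa A_{lj}.$$
For small $\varepsilon$ this is a smooth function of $\varepsilon$, equal to $h$ at $\varepsilon=0$. The instance is
$$p_{ui}=\frac{A_{jl}+\chi h_{jl}}{N^2},\qquad r_{ui}=ss'(r^0_{jl}+\chi r^1_{jl}),$$
where $r^0_{jl}$ and $r^1_{jl}$ solve
$$\begin{aligned}
A_{jl}\,r^0_{jl}+h_{jl}\,r^1_{jl}&=B_{jl},\\
\kappa A_{lj}\,r^0_{jl}+ah_{jl}(1+2\lambda A_{jl})\,r^1_{jl}&=\kappa B_{lj}.
\end{aligned}\tag{7}$$
At $\varepsilon=0$ the determinant of (7) is $ah\lambda(1-h^2)$. It is nonzero because $a<1$, so the solution exists and is smooth for small $\varepsilon$. At $\varepsilon=\eta=0$ it is $r^0=I$, $r^1=0$.

For small $\varepsilon$ the matrix $p$ is positive, and each of its columns sums to $1/N$. Hence (3) gives $\omega_{ui}=a(1+\lambda N^2p_{ui})$, and
$$N^2p_{ui}\omega_{ui}=\kappa A_{lj}+\chi\,ah_{jl}(1+2\lambda A_{jl}).$$
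By (7), the averages over $\chi=\pm1$ of $N^2p$, $N^2pr$, $N^2p\omega$ and $N^2p\omega r$ are respectively
$$A_{jl},\qquad ss'B_{jl},\qquad\kappa A_{lj},\qquad\kappa ss'B_{lj}.$$

Adding a constant to all $b_u$ and subtracting it from all $c_i$ changes neither $F$ nor the predictions. From now on we work in the space $\mathcal Z$ of states modulo this shift. We also rescale time so that $F$ is multiplied by $2mN$.

Let $\mathcal S\subset\mathcal Z$ be the subspace of states that do not depend on the labels $g$ and $g'$. It is invariant under (4), which there becomes
$$\begin{aligned}
\dot\varphi_{js}&=\tfrac12\sum_{l,s'}(ss'B_{jl}-A_{jl}X_{js,ls'})(V_{ls'},1),\\
\dot\theta_{ls'}&=\tfrac\kappa2\sum_{j,s}(ss'B_{lj}-A_{lj}X_{js,ls'})(U_{js},1).
\end{aligned}\tag{8}$$

Let $\mathcal D\subset\mathcal S$ consist of the states with zero biases and
$$U_{js}=s\kappa^{-1/4}w_j,\qquad V_{ls'}=s'\kappa^{1/4}w_l,\qquad w\in\mathbb R^{2m}.$$
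On $\mathcal D$ the predictions are $ss'w_jw_l$. The bias derivatives in (8) vanish, and the equations for $U$ and $V$ both reduce to
$$\dot w_j=\sqrt\kappa\Big(\eta(Qw)_j+w_j\big(1-\textstyle\sum_lA_{jl}w_l^2\big)\Big). \tag{9}$$
So $\mathcal D$ is invariant too.

Rows $2\alpha-1$ and $2\alpha$ of $A$ are equal. Hence each pair $(w_{2\alpha-1},w_{2\alpha})$ turns with angular velocity $\eta\sqrt\kappa$. Its squared length
$$q_\alpha=w_{2\alpha-1}^2+w_{2\alpha}^2$$
satisfies (6), with $\zeta=\sqrt\kappa/(mN)$ in the original time. Since $w_j^2$ is the prediction of user $(j,1,1)$ for item $(j,1,1)$, each $q_\alpha$ is a sum of two predictions. These are the sums of Theorem 3.

### 5.2 Stability

At $\varepsilon=0$, the sphere $\Sigma=\{|w|=1\}\subset\mathcal D$ consists of periodic orbits with period $2\pi/(\eta\sqrt\kappa)$. We show that it attracts nearby states. There is no regularizer to damp the directions that rescale or translate the latent vectors. The damping comes instead from the rotation.

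LEMMA 4. *Let $\varepsilon=0$. If $h$ and then $\eta$ are chosen small enough, the linearization of (4) along every orbit in $\Sigma$ induces an asymptotically stable system on $\mathcal Z/\mathcal D$.*

PROOF. Since $\mathcal D\subset\mathcal S$ are both invariant, the induced periodic system is block triangular. It suffices to treat its blocks on $\mathcal Z/\mathcal S$ and on $\mathcal S/\mathcal D$.

Identify $\mathcal Z/\mathcal S$ with the perturbations that sum to zero over the last label. As $\eta\to0$ and then $h\to0$, the instance tends to the one with uniform $p$ and $r_{ui}=ss'\mathbb I_{(j=l)}$. In this limit, at a point of $\Sigma$, the derivatives $\partial\dot\varphi_u/\partial\theta_i$ and $\partial\dot\theta_i/\partial\varphi_u$ do not depend on $g$ or $g'$. They therefore annihilate these perturbations.

The remaining derivatives are negative multiples of $\sum_i(V_i,1)(V_i,1)^T$ and $\sum_u(U_u,1)(U_u,1)^T$. Both sums are positive definite, because $U$ and $V$ are nonzero and have mean zero. By continuity and compactness, the block on $\mathcal Z/\mathcal S$ has negative definite symmetric part throughout $\Sigma$ when $h$ and then $\eta$ are small.

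On $\mathcal S$ we use the coordinates
$$U_{js}=sx_j+\mu_j,\qquad b_{js}=sb_j^-+b_j^+,$$
$$V_{ls'}=s'y_l+\nu_l,\qquad c_{ls'}=s'c_l^-+c_l^+.$$
Up to terms of second order in $(\mu,\nu,b^\pm,c^\pm)$, system (8) splits into four pairs of equations:
$$\begin{aligned}
\dot x&=By-|y|^2x,&\dot y&=\kappa(Bx-|x|^2y),\\
\dot\mu_j&=-\textstyle\sum_ly_l(\mu_jy_l+c_l^-),&\dot c_l^-&=-\kappa\textstyle\sum_j(\mu_jy_l+c_l^-),\\
\dot b_j^-&=-\textstyle\sum_l(x_j\nu_l+b_j^-),&\dot\nu_l&=-\kappa\textstyle\sum_jx_j(x_j\nu_l+b_j^-),\\
\dot b_j^+&=-\textstyle\sum_l(b_j^++c_l^+),&\dot c_l^+&=-\kappa\textstyle\sum_j(b_j^++c_l^+).
\end{aligned}$$

For the first pair, the coordinate transverse to $\mathcal D$ is $e=y-\sqrt\kappa x$. Its linearized equation on $\Sigma$ is
$$\dot e=-\sqrt\kappa\,\big(\eta Qe+2(e-(w^Te)w)\big).$$
Hence
$$\frac d{dt}|e|^2=-4\sqrt\kappa\,|e-(w^Te)w|^2.$$
If $|e|$ does not decrease over a period, then $e=\psi w$ throughout the period, for a scalar function $\psi$. Using $\dot w=\eta\sqrt\kappa Qw$, we get $\dot\psi w+2\eta\sqrt\kappa\,\psi Qw=0$. Since $Qw\perp w$, this gives $\psi=0$. The period map is therefore a strict contraction.

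For the second pair,
$$\frac d{dt}\big(|\mu|^2+|c^-|^2/\kappa\big)=-2\sum_{j,l}(\mu_jy_l+c_l^-)^2 .$$
If the right side vanishes over a period, then $\mu$ and $c^-$ are constant and $\mu_jy(t)=-c^-$ for all $j$ and $t$. As $y(t)$ is not constant, $\mu=0$ and $c^-=0$. So this period map is a strict contraction in the displayed norm. The same argument with $|b^-|^2+|\nu|^2/\kappa$ handles the third pair.

The fourth pair is the gradient flow of $\frac12\sum_{j,l}(b_j^++c_l^+)^2$ in a fixed metric. Its only neutral direction is the shift that we have factored out. □

Fix $h$ and $\eta$ as in the lemma. Write a state as $z=(w,v)$, where $v$ lies in a linear complement of $\mathcal D$, and put $\rho=|w|^2-1$. Note that $\mathcal D$ and $\Sigma$ do not depend on $\varepsilon$.

The period maps in Lemma 4 depend continuously on the starting point in the compact set $\Sigma$, and have spectral radius less than one. Their powers thus tend to zero uniformly. Choose a multiple $T_0$ of the period such that the corresponding powers have norm at most $1/4$ and $e^{-\sqrt\kappa T_0}\le1/2$.

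For a constant $K_0$, all starting points near $\Sigma$ and all small $\varepsilon$, the flow satisfies
$$\begin{aligned}
|v(T_0)|&\le\tfrac12|v(0)|,\\
|\rho(T_0)|&\le\tfrac12|\rho(0)|+K_0(|v(0)|+\varepsilon).
\end{aligned}\tag{10}$$
The first inequality follows from the mean value theorem. Indeed, $v(T_0)$ vanishes when $v(0)=0$, and by continuity its derivative in $v(0)$ has norm at most $1/2$. For the second, (9) gives $\dot\rho=-2\sqrt\kappa\rho(1+\rho)$ when $v=0$ and $\varepsilon=0$, and the flow is smooth in $v(0)$ and $\varepsilon$.

By (10), the function $\Lambda=|\rho|+4K_0|v|$ satisfies
$$\Lambda(T_0)\le\tfrac34\Lambda(0)+K_0\varepsilon.$$
Choose $\delta_0$ small, and then $0<\varepsilon\le\delta_0/(8K_0)$ small. The time-$T_0$ map sends the compact set $\mathcal K=\{\Lambda\le\delta_0\}$ into $\{\Lambda\le7\delta_0/8\}$. All forward orbits from $\mathcal K$ therefore stay in a compact set $\mathcal K^+$, on which we may assume $|\rho|\le1/2$.

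### 5.3 The stochastic iterates

PROOF OF THEOREM 3. Take $z^0\in\Sigma$ with $w_{2\alpha-1}=\sqrt{q^0_\alpha}$ and $w_{2\alpha}=0$. Let $z(t)$ be the piecewise constant interpolation of $z_n$ in the rescaled time. Choose $L$ so large that step $n$ cannot be the stopping time $\tau$ if $\Delta_n\le1$ and $z_n$ is within distance one of $\mathcal K^+$.

Let $\delta_1>0$ be small. By Lemma 1 and Markov's inequality, for small $\sigma$ the following event has probability at least $1-\delta$: we have $|S_n|+\Delta_n\le\delta_1$ for all $n\le\tau$, the sequence $S_{n\wedge\tau}$ converges, and $\sum_{n\le\tau}\Delta_n^2<\infty$. We work on this event.

On any time interval up to step $\tau$, the function $z(t)$ solves the integral form of (4) with an error. This error is bounded by the oscillation of $S_n$ on the interval, plus a constant times the largest learning rate used there.

Suppose that $z(jT_0)\in\mathcal K$ and that $\tau$ has not yet occurred. By Gronwall's inequality, $z(t)$ stays within $K(\delta_1+\sigma)$ of the orbit of $z(jT_0)$, up to and including time $(j+1)T_0$ or step $\tau$, whichever comes first. For small $\delta_1$ and $\sigma$, the choice of $L$ excludes $\tau$ from this interval, and $z((j+1)T_0)\in\mathcal K$. By induction, $\tau=\infty$ and $z(jT_0)\in\mathcal K$ for all $j$. This proves the first assertion.

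Since $S_n$ converges and $\gamma_n\to0$, the Gronwall error $E_j$ on the $j$th interval tends to zero. By (10),
$$|v((j+1)T_0)|\le\tfrac12|v(jT_0)|+KE_j .$$
So $v(jT_0)$ is uniformly $O(\delta_1+\sigma)$ and tends to zero.

The point $(w(jT_0),0)$ lies in $\mathcal K\cap\mathcal D$, and its orbit solves (9). Apply Gronwall's inequality again, on an interval long enough to contain the horizon $T$ after any time in $[jT_0,(j+1)T_0]$. It shows that $z(t)$ follows this orbit with an error that is uniformly $O(\delta_1+\sigma)$ and tends to zero with $j$. The predictions of the users differ from those of $z_n$ by $O(\Delta_n)$. Taking $\delta_1$ and $\sigma$ small in terms of $T$ and $\delta$ gives the third assertion.

Finally, suppose that the predictions converge. Any limit point of $z(jT_0)$ lies in $\mathcal K\cap\mathcal D$, and the predictions must be constant along its orbit on $[0,T_0]$. Thus $ww^T$ is constant there. This is impossible, because $w\ne0$ and every pair of coordinates rotates. □

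PROOF OF THEOREM 4. Take $m=1$ and $C=0$. Then $\Sigma$ is a single periodic orbit $w=(\cos\vartheta,\sin\vartheta)$, and we take $z^0$ on it. Choose $\delta_0$ so small that, on $[0,T_0]$, the predictions along any orbit from $\mathcal K$ are within $0.02$ of those along an orbit in $\Sigma$.

The field (4) depends continuously on $(p,R)$, and it is defined on $\mathcal Z$ for every instance. For all instances near the constructed one, the time-$T_0$ map thus sends $\mathcal K$ into $\{\Lambda\le15\delta_0/16\}$, and the comparison holds with error $0.04$.

The induction in the previous proof used only this trapping property. It shows that on every late interval $[jT_0,(j+1)T_0]$, the predictions are within $0.05$ of those along at least one full turn of $\Sigma$.

Let $u$ and $i$ both have label $(1,1,1)$. On $\Sigma$, the prediction of $u$ for item $(l,s',g')$ is $s'\cos^2\vartheta$ if $l=1$, and $s'\cos\vartheta\sin\vartheta$ if $l=2$. Her prediction for $i$ takes the values 1 and 0 in every turn.

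At $\vartheta=0$ the items $(1,1,g')$ lead all others by 1. At $\vartheta=\pi/3$ the items $(2,1,g')$ lead by $(\sqrt3-1)/4>0.18$. Both margins exceed twice the error, so the highest ranked item changes on every late interval. □

The constructed instances can be taken arbitrarily close to one with uniform frequencies and ratings in $\{-1,0,1\}$. That instance has a whole sphere of optimal models. The examples thus show persistent changes in the recommendations, and we do not claim that they have a large excess loss.

## 6. DAMPING THE SENDER

Formula (3) locates the source of the asymmetry in the uniform protocol. Each other user adopts, on average, the fraction $a$ of an update, while the sender keeps all of it. The sender's copy also has weight $\pi^i_u$ in the consensus, and this weight depends on how often she rates the item.

Consider the following change. The active user still sends $\theta_i^u+\gamma_ng$, but stores only $\theta_i^u+a\gamma_ng$. This requires no knowledge of $p$ and no additional message, and it allows $k=1$.

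PROPOSITION 1. *Consider the uniform protocol with this change, and let $f^*=\frac12\sum_{u,i}p_{ui}(r_{ui}-X_{ui})^2$. Almost surely on the event that the parameters stay bounded, $\Delta_n\to0$ and $\nabla f^*(z_n)\to0$.*

PROOF. The matrices $W_{i,n}$ are unchanged. In the last term of (1), the entry $\xi_u=1$ is replaced by $a$. The conditional mean of the new vector is $a\mathbf 1$, so the proof of Lemma 1 applies with $\omega_{ui}=a$ for all pairs. In particular $\Delta_n\to0$ and $S_n$ converges, almost surely on the event of boundedness.

Now $F=-(\nabla_\varphi f^*,\,a\nabla_\theta f^*)$, so $f^*$ is a strict Lyapunov function. Its critical values have empty interior by Sard's theorem. We use the following result from [3, Proposition 4.1, Theorem 5.7 and Proposition 6.4]. If $z_n$ is bounded, $\gamma_n\to0$, $\sum_n\gamma_n=\infty$ and $S_n$ converges, and the smooth field $F$ has a strict Lyapunov function whose values at the zeros of $F$ have empty interior, then every limit point of $z_n$ is a zero of $F$. The proposition follows. □

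## 7. CONCLUSIONS

We have determined how far convergence of the parameters can extend for the algorithm of [2] when only the rated item is pushed. If all pairs have positive probability and $\min(N,M)\ge d+2$, rest points exist for generic ratings exactly when the influence matrix has rank one. For generic frequencies, this forces $N-1$ messages per rating. With one latent factor, the failure can appear as a stable oscillation of the predictions, even though the copies reach consensus and the latent vectors stay bounded. Damping the sender's own update restores the original loss as a Lyapunov function.

Our results concern stationary data and decaying learning rates, so they do not conflict with the constant-rate experiments of [2]. Theorem 1 uses the absence of regularization and the positivity of all $p_{ui}$, and its analogue for a sparse set of rated pairs remains open. It would also be useful to know how often, on real data, the absence of a rest point produces oscillating predictions rather than only a drift of the parameters.
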